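# Error estimates of penalty schemes for impulse control problems with vanishing fixed costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known error bounds for penalty approximations of Hamilton–Jacobi–Bellman quasi-variational inequalities blow up as the fixed cost $\kappa$ of an impulse tends to zero. We ask how the error itself depends on $\kappa$. We consider impulses that translate the state, at a convex variable cost bounded below by a positive multiple of their size. Our bounds are explicit in $\kappa\in[0,1]$ and in the penalty parameter $\rho$, and so cover singular control. They involve two features of the variable cost: its modulus of smoothness, and the saving obtained by splitting an impulse.

When all translations are allowed, the main bound needs only bounded Lipschitz coefficients, possibly degenerate, and a positive discount. If the cost is a norm, with or without an added power term, a single linear equation attains the bound up to a constant. For example, in dimension $d\ge2$ the worst-case error is of order $\rho^{-q/2}$ for the cost $|z|_{\ell^q}$, $1\le q\le2$, and of order $\min\{\kappa^{-1/4}\rho^{-1/2},\rho^{-1/3}\}$ for the cost $|z|_{\ell^1}+|z|^2$. For uniformly Lipschitz and semiconcave solutions and linear–quadratic costs, the best order that is uniform in $\kappa$ is $1/2$. An explicit change of the penalty term removes the loss caused by splitting.

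## 1. Introduction

This paper concerns the weakly coupled system of degenerate Hamilton–Jacobi–Bellman quasi-variational inequalities (HJBQVIs)

$$\max\{H_i(x,u,Du_i,D^2u_i),\ u_i-\mathcal Mu_i\}=0\quad\text{in }\mathbb R^d,\qquad i\in\mathcal I=\{1,\dots,M\}.\tag{1.1}$$

Here the $H_i$ are Bellman operators, and

$$\mathcal M\phi(x)=\min_{z\in Z}\{\phi(x+z)+K(z)\},\qquad K(z)=\kappa+k(z).\tag{1.2}$$

The system describes a controlled regime-switching diffusion whose state may be shifted by any $z$ in a convex cone $Z$, for a fixed cost $\kappa$ and a variable cost $k(z)$. The penalty scheme replaces (1.1) by

$$H_i(x,u^\rho,Du_i^\rho,D^2u_i^\rho)+\rho\,(u_i^\rho-\mathcal Mu_i^\rho)^+=0,\qquad i\in\mathcal I.\tag{1.3}$$

This amounts to allowing impulses only at the arrival times of a Poisson process of intensity $\rho$.

Convergence of such schemes is classical [1, 2, 8]; see [3] for a recent entropy-regularized variant. Rates for (1.3) were obtained by Reisinger and Zhang [12]. For the operator (1.2) and a large enough discount, they bound the error by $C\rho^{-1/2}\log\rho$ for Lipschitz data and by $C\rho^{-1}\log\rho$ for more regular data [12, Theorem 4.10 and Remark 4.2].

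One of their reasons for preferring penalization to iterated optimal stopping is that the latter is slow for small impulse costs. However, their proof goes through iterated optimal stopping, and it gives a constant $C$ of order $1/\kappa$. This raises the question studied here: *does the accuracy of the penalty scheme deteriorate as $\kappa\to0$?*

The limit $\kappa=0$ is a singular control problem [10], described by an equation with a gradient constraint [5]. Wang [14] found the behaviour as $\rho\to\infty$ in an explicitly solvable one-dimensional problem of this kind. Penalty errors for zero switching costs were estimated in [11] for finite-dimensional systems. We are not aware of a general estimate for (1.3) that survives the limit $\kappa\to0$.

We assume that $k$ is convex, with $k(0)=0$ and $k(z)\ge\beta|z|$ on $Z$ for some $\beta>0$. Let $\omega$ be the modulus of smoothness of $k$. Let $G(\delta)$ be the largest excess of $k$ over its proportional part among impulses of size at most $\delta$. Both are defined in (2.2) and (2.3). For $\rho\ge1$ and $\kappa\in[0,1]$, put

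$$\mathcal E_\omega(\rho,\kappa)=\inf_{1/\rho\le\delta\le1}\left\{\omega\big((\rho\delta)^{-1/2}\big)+\frac{(G(\delta)-\kappa)^+}{\delta}\right\}.\tag{1.4}$$

Our main result, Theorem 4.1, states that

$$0\le u_i^\rho-u_i\le C\,\mathcal E_\omega(\rho,\kappa)$$

when $Z=\mathbb R^d$ and the coefficients are bounded and Lipschitz. The constant does not depend on $\rho$ or $\kappa$, and any positive discount is allowed.

Theorem 5.2 gives a matching lower bound for every cost $k(z)=\|z\|+\nu|z|^r$, where $\|\cdot\|$ is a norm, $\nu\ge0$ and $r>1$. In particular, the worst-case error for $Z=\mathbb R^d$, $d\ge2$, has the following exact orders.

| Variable cost $k(z)$ | Order of the error |
|---|---|
| $\lvert z\rvert$ | $\rho^{-1}$ |
| $\lvert z\rvert_{\ell^q}$, $1\le q\le2$ | $\rho^{-q/2}$ |
| $\lvert z\rvert+\lvert z\rvert^2$ | $\min\{\kappa^{-1/2}\rho^{-1},\ \rho^{-1/2}\}$ |
| $\lvert z\rvert_{\ell^1}+\lvert z\rvert^2$ | $\min\{\kappa^{-1/4}\rho^{-1/2},\ \rho^{-1/3}\}$ |

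Thus there is no deterioration for proportional costs, and a smooth norm gives first order with merely Lipschitz data. A quadratic term does cause a deterioration, and the order uniform in $\kappa$ can fall to $1/3$.

Theorem 4.2 treats general cones $Z$ under the regularity assumed in [12]. Together with the lower bounds, it shows that for linear–quadratic costs the orders $1/2$ and $1$ of [12] become exactly $1/3$ and $1/2$ in the worst case, once uniformity in $\kappa$ is required.

Formula (1.4) has a simple interpretation. A controller who moves the state by a unit distance in steps of size $\delta$ needs a time of order $(\rho\delta)^{-1}$. The noise accumulated in this time has size $(\rho\delta)^{-1/2}$, and the first term is the mean cost of correcting it. The second term bounds the saving lost by not using smaller steps.

The main difficulty is that the number of impulses is unbounded as $\kappa\to0$, so one cannot charge a fixed error to each impulse. We instead let the penalized controller follow the unpenalized one, and treat the displacement not yet carried out as a third variable in a doubling argument. The errors are then proportional to the size of this *backlog*, and a small relative increase of the costs pays for them.

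Several ingredients are borrowed. The rescaling of $u$ is a form of the strict subsolution device [7]. The modulus of smoothness comes from Banach space geometry [9], and our mollification is the one used for support functions in [13, Section 3.4]. Uniform convexity of the gradient constraint, which is dual to smoothness of the cost, is a familiar hypothesis in regularity theory [6].

Section 2 gives the assumptions. Section 3 constructs the cost of a backlog and proves a comparison inequality. Section 4 derives the upper bounds, and Section 5 the lower bounds. Appendix A contains two auxiliary proofs.

## 2. HJBQVIs with small fixed costs

We write $|\phi|_0$ for the supremum norm, $[\phi]_1$ for the Lipschitz constant, and

$$\Delta_h\phi(x)=\phi(x+h)+\phi(x-h)-2\phi(x).$$

The semiconcavity constant $[\phi]_{2,+}$ is the least $C\ge0$ such that $\Delta_h\phi\le C|h|^2$ for all $h$. If $\phi$ is convex, then $s\mapsto\Delta_{sh}\phi(x)$ is convex and nondecreasing on $[0,\infty)$. Moreover, any affine function $l$ supporting $\phi$ at $x$ satisfies

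$$0\le(\phi-l)(x+h)\le\Delta_h\phi(x).\tag{2.1}$$

The operators in (1.1) are those of [12]:

$$H_i(x,s,p,X)=\sup_{\alpha\in\mathcal A_i}\Big\{-\tfrac12\operatorname{tr}\big[\sigma_i^\alpha(\sigma_i^\alpha)^T(x)X\big]-b_i^\alpha(x)\cdot p+c_i^\alpha(x)s_i-\sum_{j\ne i}d_{ij}^\alpha(x)s_j-\ell_i^\alpha(x)\Big\}.$$

The following two assumptions are in force throughout.

**(H.1)** The sets $\mathcal A_i$ are nonempty and compact. The coefficients are continuous in $(\alpha,x)$, and are bounded and Lipschitz in $x$ uniformly in $\alpha$. Moreover, $d_{ij}^\alpha\ge0$ and $c_i^\alpha-\sum_{j\ne i}d_{ij}^\alpha\ge\lambda_0>0$.

**(H.2)** The set $Z\ne\{0\}$ is a closed convex cone. The function $k:\mathbb R^d\to\mathbb R$ is convex, $k(0)=0$, and $k(z)\ge\beta|z|$ on $Z$ for some $\beta>0$.

We always take $\rho\ge1$ and $\kappa\in[0,1]$. Constants $C$ may change from line to line but never depend on $\rho$ or $\kappa$. We write $f\asymp g$ if $C^{-1}g\le f\le Cg$. Set

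$$B=\lambda_0^{-1}\sup_{i,\alpha}|\ell_i^\alpha|_0,\qquad R=\max\{1,2B/\beta\},\qquad L_\sigma=\sup_{i,\alpha}[\sigma_i^\alpha]_1.$$

The proportional part of $k$ is the positively homogeneous function $\|z\|=\lim_{s\downarrow0}k(sz)/s$, which satisfies $\|z\|\le k(z)$. For $\varepsilon,\delta\in(0,1]$ define

$$\omega(\varepsilon)=\varepsilon^2+\sup\Big\{\frac{\Delta_hk(z)}{|z|}:\ 0<|z|\le R,\ |h|\le\varepsilon|z|\Big\},\tag{2.2}$$

$$G(\delta)=\max\{k(z)-\|z\|:\ z\in Z,\ |z|\le\delta\}.\tag{2.3}$$

Since $k$ is locally Lipschitz, $\varepsilon^2\le\omega(\varepsilon)\le C\varepsilon$. By Dini's theorem, $G(\delta)=o(\delta)$. Hence $\mathcal E_\omega(\rho,\kappa)\le\mathcal E_\omega(\rho,0)\to0$ as $\rho\to\infty$. We write $\mathcal E_q$ for (1.4) with $\omega(\varepsilon)$ replaced by $\varepsilon^q$.

All equations are understood in the viscosity sense [4]. If $|\phi|_0\le B'$, the minimum in (1.2) is attained with $|z|\le2B'/\beta$. The results of [12] for compact sets of impulses therefore apply.

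**Proposition 2.1** ([12, Propositions 2.1 and 3.1, Theorem 3.2]). *Let $\kappa>0$. For each of (1.1) and (1.3), every bounded subsolution lies below every bounded supersolution, and there is a unique bounded continuous solution. Moreover, $u^\rho\downarrow u$ as $\rho\to\infty$. The same holds for any continuous cost $K\ge\kappa+\beta|\cdot|$ on $Z$.*

Comparison with constants gives $-B\le u_i\le u_i^\rho\le B$. Displaying the dependence on $\kappa$, comparison also gives

$$0\le u^{\rho,\kappa}_i-u^{\rho,\kappa'}_i\le\rho(\kappa-\kappa')/\lambda_0,\qquad 0<\kappa'\le\kappa.\tag{2.4}$$

So $u^{\rho,\kappa}$ converges uniformly as $\kappa\downarrow0$ to the solution of (1.3) with $\kappa=0$. For $\kappa=0$ we *define* $u$ as the decreasing limit of the solutions $u^\kappa$ of (1.1). Proposition 4.4 identifies the equation that it solves.

It suffices to prove our estimates for $\kappa>0$. Indeed, $\mathcal E_\omega(\rho,\cdot)$ is continuous, so the upper bounds pass to the limit. The lower bounds pass to the limit by (2.4) and the inequality $u^0\le u^\kappa$.

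The next two assumptions are used only where stated.

**(H.3)** There is a constant $S$ such that $[u_i]_1\le S$ for all $i$ and all $\kappa\in(0,1]$.

**(H.4)** Condition (H.3) holds, and also $[u_i]_{2,+}\le S$ for all $i$ and all $\kappa\in(0,1]$.

These conditions follow from the hypotheses of [12], by Propositions 4.1–4.3 and Remark 4.1 there. Condition (H.3) holds if $\lambda_0>\sup_{i,\alpha}([\sigma_i^\alpha]_1^2+[b_i^\alpha]_1)$. Condition (H.4) holds if $\lambda_0$ is large enough, the $\ell_i^\alpha$ are uniformly semiconcave, and the other coefficients have uniformly bounded and Lipschitz derivatives. The constant $S$ does not depend on $\kappa$, because the iterates used in [12] are bounded by $B$ and the operator (1.2) increases neither seminorm.

*Remark 2.1.* The lower bound on $k$ in (H.2) cannot simply be dropped. Take $d=M=1$, $Z=\mathbb R$, $H=s-\tanh x$, $k(z)=z^2$ and $\kappa=0$. Splitting impulses shows that $u$ is constant, and hence $u\equiv-1$. For any $s>0$, let $w$ be the largest $s$-Lipschitz minorant of $\tanh$. Then $\sup w=1$, and $w-\rho s^2/4$ is a subsolution of (1.3). Thus $|u^\rho-u|_0=2$ for every $\rho$.

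## 3. A comparison inequality for penalized equations

In this section we fix $\kappa>0$, $\delta\in(0,1]$ and $a\in(0,\beta/2]$, and put $\eta=2a/\beta\le1$.

### 3.1. The cost of a backlog

**Definition 3.1.** A convex function $\bar k:\mathbb R^d\to\mathbb R$ is a *$(\delta,a)$-majorant* if the following hold for $z\in Z$:

$$\bar k(z)\ge k(z),\qquad\text{and}\qquad\bar k(z)\le k(z)+a|z|\quad\text{if }|z|\le R,\tag{3.1}$$

$$\bar k(2z)\le2\bar k(z)+\kappa\quad\text{if }|z|\le\delta/4.\tag{3.2}$$

Condition (3.2) says that splitting a small impulse does not pay. The basic example is

$$\tilde k(z)=\max\{k(z),\ \|z\|+g|z|\},\qquad g=(G(\delta)-\kappa)^+/\delta.\tag{3.3}$$

Clearly $k\le\tilde k\le k+g|\cdot|$. Convexity along rays gives $k(z)-\|z\|\le|z|G(\delta)/\delta$ for $z\in Z$ with $|z|\le\delta$. Therefore

$$\|z\|+g|z|\le\tilde k(z)\le\|z\|+g|z|+\kappa,\qquad z\in Z,\ |z|\le\delta.\tag{3.4}$$

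So $\tilde k$ is a $(\delta,a)$-majorant whenever $a\ge g$.

Given a majorant $\bar k$, define $\psi$ on $Z$ by $\psi(0)=0$ and

$$\psi(z)=\min_{n\ge1}\psi_n(z)\quad(z\ne0),\qquad\psi_n(z)=n\big(\kappa+\bar k(z/n)\big)+a|z|.$$

Since $\kappa>0$, only finitely many integers $n$ compete on bounded sets. Hence $\psi$ is lower semicontinuous. Also $\psi(z)\ge\beta|z|$.

**Lemma 3.1.**

1. *If $z,z'\in Z$ and $|z'|\le R$, then $\psi(z+z')<\psi(z)+(1+\eta)K(z')$.*
2. *Let $z\in Z\setminus\{0\}$, let $n$ be the least integer with $\psi(z)=\psi_n(z)$, and put $z'=z/n$. Then*
$$\psi(z)-\psi(z-z')-K(z')\ge a\min\{|z|,\delta/4\}.$$

*Proof.* (1) By convexity,
$$(n+1)\,\bar k\Big(\frac{z+z'}{n+1}\Big)\le n\bar k(z/n)+\bar k(z').$$
Thus $\psi(z+z')\le\psi(z)+\psi_1(z')$, and this also holds for $z=0$. By (3.1), $\psi_1(z')\le K(z')+2a|z'|$. Finally $2a|z'|<\eta K(z')$, because $\kappa>0$.

(2) We have $\psi(z-z')\le(n-1)(\kappa+\bar k(z'))+a(|z|-|z'|)$, also when $n=1$. So the left-hand side is at least $a|z'|$. If $n=1$, then $|z'|=|z|$. Suppose that $n\ge2$ and $|z'|\le\delta/4$. Convexity and (3.2) give

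$$(n-1)\,\bar k\Big(\frac z{n-1}\Big)\le(n-2)\bar k(z')+\bar k(2z')\le n\bar k(z')+\kappa.$$

Hence $\psi_{n-1}(z)\le\psi_n(z)$, which contradicts the choice of $n$. ∎

### 3.2. The comparison inequality

Let $v=(1+\eta)u+\eta B$, so that $u\le v\le u+2\eta B$. By (H.1) and the definition of $B$,

$$H_i\big(x,(1+\eta)s+\eta B,(1+\eta)p,(1+\eta)X\big)\ge(1+\eta)H_i(x,s,p,X).$$

Consequently $H_i(x,v,Dv_i,D^2v_i)\ge0$ in the open set $\{u_i<\mathcal Mu_i\}$.

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. For $\tau>0$ and $\gamma\in(0,1]$, consider

$$\Phi_i(x,y,z)=u_i^\rho(x)-v_i(y)-\psi(z)-\frac{|y-x-z|^2}{2\tau}-\gamma\langle x\rangle$$

on $\mathcal I\times\mathbb R^d\times\mathbb R^d\times Z$. This function is upper semicontinuous and tends to $-\infty$ at infinity. Let $m$ be its maximum, attained at $(i,\bar x,\bar y,\bar z)$, and put

$$\bar h=\bar y-\bar x-\bar z,\qquad P=\rho\,(u_i^\rho-\mathcal Mu_i^\rho)^+(\bar x).$$

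Evaluating $\Phi_j$ at $(x,x,0)$ gives

$$u_j^\rho(x)-u_j(x)\le m+4Ba/\beta+\gamma\langle x\rangle\qquad\text{for all }j\text{ and }x.\tag{3.5}$$

It remains to bound $m$.

**Proposition 3.2.** *Suppose that $m>0$. Then $|\bar z|\le R$, and*

$$P+\rho\gamma R\ge\rho a\min\{|\bar z|,\delta/4\}\ge\frac{\rho\delta a}{4R}|\bar z|.\tag{3.6}$$

*Suppose further that $\phi$ is $C^2$ near $\bar y-\bar x$, with $|D\phi|\le L$ and $D^2\phi\le\Lambda I$ at that point, where $\Lambda\ge0$. If $u_i^\rho(x)-v_i(y)-\phi(y-x)-\gamma\langle x\rangle$ has a local maximum at $(\bar x,\bar y)$, then*

$$\lambda_0m+P\le C\big(L_\sigma^2\Lambda|\bar x-\bar y|^2+(1+L)|\bar x-\bar y|+\gamma\big),\tag{3.7}$$

*where $C$ depends only on the data in (H.1).*

*Proof.* Since $m>0$, we have $\beta|\bar z|\le\psi(\bar z)\le2B$, so $|\bar z|\le R$.

The estimate (3.6) is trivial if $\bar z=0$. Otherwise take $z'$ from Lemma 3.1(2). The inequality $\Phi_i(\bar x+z',\bar y,\bar z-z')\le m$ gives

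$$u_i^\rho(\bar x)-u_i^\rho(\bar x+z')-K(z')\ge\psi(\bar z)-\psi(\bar z-z')-K(z')-\gamma R,$$

and (3.6) follows.

Next we show that $u_i(\bar y)<\mathcal Mu_i(\bar y)$. If not, there is $z'\in Z$ with $|z'|\le R$ and

$$v_i(\bar y)=v_i(\bar y+z')+(1+\eta)K(z').$$

Lemma 3.1(1) then gives $\Phi_i(\bar x,\bar y+z',\bar z+z')>m$, which is impossible.

By [4, Theorem 3.2], there are $(p,X)\in\bar J^{2,+}u_i^\rho(\bar x)$ and $(p',Y)\in\bar J^{2,-}v_i(\bar y)$ with $|p'|\le L$, $|p-p'|\le\gamma$ and

$$\begin{pmatrix}X&0\\0&-Y\end{pmatrix}\le\Lambda\begin{pmatrix}I&-I\\-I&I\end{pmatrix}+2\gamma\begin{pmatrix}I&0\\0&I\end{pmatrix}.$$

Since $\bar y$ lies in $\{u_i<\mathcal Mu_i\}$, we obtain

$$H_i(\bar x,u^\rho(\bar x),p,X)+P\le0\le H_i(\bar y,v(\bar y),p',Y).$$

We compare the two operators for each fixed $\alpha$. The matrix inequality gives

$$\operatorname{tr}[\sigma\sigma^T(\bar x)X]-\operatorname{tr}[\sigma\sigma^T(\bar y)Y]\le CL_\sigma^2\Lambda|\bar x-\bar y|^2+C\gamma.$$

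The drift and running cost terms differ by at most $C((1+L)|\bar x-\bar y|+\gamma)$. The difference $u_j^\rho(\bar x)-v_j(\bar y)$ is largest for $j=i$, where it is at least $m$. By (H.1), the terms involving $c_i^\alpha$ and $d_{ij}^\alpha$ at $\bar x$ therefore exceed those at $\bar y$ by at least $\lambda_0m-C|\bar x-\bar y|$. Adding these bounds proves (3.7). ∎

## 4. Error estimates for penalty approximations

In the proofs below we fix $\delta\in[1/\rho,1]$, put $\varepsilon=(\rho\delta)^{-1/2}\le1$, and take $g$ and $\tilde k$ from (3.3). To prove an estimate $u^\rho-u\le Ct$, we apply Section 3 with $a=At$, where $A$ is a large constant. We may assume $a\le\beta/2$, since otherwise the estimate follows from $u^\rho-u\le2B$.

Until $A$ is chosen, the constants $C$ do not depend on it. They never depend on $\delta$, $\tau$ or $\gamma$.

### 4.1. Lipschitz coefficients

**Theorem 4.1.** *Suppose (H.1) and (H.2) hold with $Z=\mathbb R^d$. Then, for all $\rho\ge1$ and $\kappa\in[0,1]$,*

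$$0\le u_i^\rho-u_i\le C\,\mathcal E_\omega(\rho,\kappa),\qquad i\in\mathcal I.$$

*If the $\sigma_i^\alpha$ do not depend on $x$, then $\mathcal E_\omega$ may be replaced by $\mathcal E_2$.*

*Proof.* Let $t=\omega(\varepsilon)+g$, and note that $t\ge\varepsilon^2$.

*Step 1: a smooth majorant.* Let $\varphi$ be a smooth even probability density supported in the unit ball. Define

$$Tf(z)=\int f(z+\varepsilon|z|y)\varphi(y)\,dy,\qquad\bar k=T\tilde k.$$

The function $(z,\theta)\mapsto\int\tilde k(z+\theta y)\varphi(y)\,dy$ is convex and is even in $\theta$. It is therefore nondecreasing in $\theta\ge0$. It follows that $\bar k$ is convex and $\bar k\ge\tilde k$.

For $|z|\le R$ and $|h|\le\varepsilon|z|$ we have

$$\Delta_h\tilde k(z)\le\Delta_hk(z)+4g|z|\le4t|z|.\tag{4.1}$$

Thus $\bar k(z)\le k(z)+3t|z|$ for $|z|\le R$. The operator $T$ preserves order, constants and positive homogeneity, and $Tf(z)$ involves only points of length at most $2|z|$. By (3.4), on $\{|z|\le\delta/2\}$ the function $\bar k$ exceeds a positively homogeneous function by an amount between $0$ and $\kappa$. This implies (3.2). So $\bar k$ is a $(\delta,a)$-majorant if $A\ge3$.

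The function $\bar k$ is smooth away from $0$, and we claim that

$$|D\bar k(z)|\le C,\qquad|D^2\bar k(z)|\le\frac{Ct}{\varepsilon^2|z|},\qquad0<|z|\le R.\tag{4.2}$$

The first bound holds because $k$ is locally Lipschitz and $g\le\beta/2$. For the second, fix $z_0$, put $\theta_0=\varepsilon|z_0|$, and let $l$ support $\tilde k$ at $z_0$. By (2.1) and (4.1), $0\le\tilde k-l\le4t|z_0|$ on the ball of radius $\theta_0$ about $z_0$. Hence the derivatives of order $j=1,2$ of

$$F(z,\theta)=\int(\tilde k-l)(y)\,\theta^{-d}\varphi\Big(\frac{y-z}\theta\Big)\,dy$$

are bounded by $Ct|z_0|\theta_0^{-j}$ at $(z_0,\theta_0)$. Since $\bar k(z)=l(z)+F(z,\varepsilon|z|)$, the chain rule gives (4.2).

*Step 2: the bound on $m$.* Fix $\gamma$ and let $\tau\downarrow0$. The maximum $m=m_\tau$ is bounded and monotone in $\tau$, and $m_{2\tau}\ge m_\tau+|\bar h|^2/(4\tau)$. Therefore $|\bar h|^2/\tau\to0$. Suppose that $m>0$. There are two cases.

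If $|\bar z|\le|\bar h|$, we freeze $z=\bar z$ and apply (3.7) with $\phi=|\cdot-\bar z|^2/(2\tau)$. Since $|\bar x-\bar y|\le2|\bar h|$, this gives

$$\lambda_0m\le C\big(|\bar h|^2/\tau+|\bar h|+\gamma\big).$$

If $|\bar z|>|\bar h|$, we restrict $\Phi_i$ to $z=y-x-\bar h$. This is allowed because $Z=\mathbb R^d$. Choose $n$ with $\psi(\bar z)=\psi_n(\bar z)$. Since $\psi\le\psi_n$, we may apply (3.7) with $\phi=\psi_n(\cdot-\bar h)$. By (4.2) at the point $\bar z/n$, we can take $L=C$ and $\Lambda=Ct/(\varepsilon^2|\bar z|)$. As $|\bar x-\bar y|\le2|\bar z|$, we get

$$\lambda_0m+P\le Ct\varepsilon^{-2}|\bar z|+C\gamma.$$

On the other hand, (3.6) gives $P+\rho\gamma R\ge At\varepsilon^{-2}|\bar z|/(4R)$. Choosing $A\ge4RC$ yields $\lambda_0m\le(C+\rho R)\gamma$.

In both cases $\limsup_{\tau\downarrow0}\lambda_0m\le(C+\rho R)\gamma$. Letting $\gamma\downarrow0$ in (3.5) gives $u^\rho-u\le Ct$. It remains to take the infimum over $\delta$.

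Finally, suppose that $L_\sigma=0$. Put $t=\varepsilon^2+g$ and use $\varepsilon^2$ in place of $\varepsilon$ in the definition of $T$. Since $\omega(\varepsilon^2)\le C\varepsilon^2$, the function $\bar k$ is again a majorant for large $A$. Step 2 is unchanged, because $\Lambda$ no longer enters (3.7). ∎

### 4.2. Constrained impulses and more regular solutions

When $Z\ne\mathbb R^d$, the controller cannot correct every displacement caused by the noise. We use the regularity of $u$ instead.

**Theorem 4.2.** *Suppose (H.1)–(H.3) hold. Then, for all $\rho\ge1$ and $\kappa\in[0,1]$,*

$$0\le u_i^\rho-u_i\le C\,\mathcal E_1(\rho,\kappa).\tag{4.3}$$

*If (H.4) also holds, then*

$$0\le u_i^\rho-u_i\le C\big(\mathcal E_2(\rho,\kappa)+\rho^{-2/3}\big).\tag{4.4}$$

*Proof.* Let $t=\varepsilon+g$ for (4.3), and $t=\varepsilon^2+g+\rho^{-2/3}$ for (4.4). Take $\bar k=\tilde k$, $\tau=t$ and $\gamma\le1/(\rho R)$. Suppose that $m>0$.

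Since $[v_i]_1\le2S$, maximality in $y$ gives $|\bar h|\le2St$. We apply (3.7) with $\phi=|\cdot-\bar z|^2/(2t)$ and use $|\bar z|\le|\bar z|^2/t+t$. The result is

$$\lambda_0m+P\le C\big(|\bar z|^2/t+t+\gamma\big).\tag{4.5}$$

We claim that, for large $A$,

$$|\bar z|^2/t\le4R^2(P+\rho\gamma R)/A.\tag{4.6}$$

In the first case $\rho\delta t^2\ge1$, so (4.6) follows from (3.6) and $|\bar z|\le R$.

In the second case, observe that $u_i^\rho(x)-v_i(x+\bar y-\bar x)-\gamma\langle x\rangle$ is maximal at $\bar x$. By (H.4), a paraboloid with gradient at most $2S$ and Hessian $2SI$ touches $v_i$ from above at $\bar y$. Using its translate plus $\gamma\langle x\rangle$ as a test function in (1.3), we find $P\le C_1$, with $C_1$ independent of $A$. Thus

$$\rho At\min\{|\bar z|,\delta/4\}\le C_1+1.$$

Since $\rho\delta t\ge1$, the choice $A>4(C_1+1)$ forces $|\bar z|<\delta/4$ and $|\bar z|\le1/(\rho t)$. Using $\rho^2t^3\ge1$ and (3.6), we obtain

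$$\frac{|\bar z|^2}t\le\frac{|\bar z|}{\rho t^2}\le\rho t|\bar z|\le\frac{P+\rho\gamma R}A.$$

This proves (4.6). For large $A$, (4.5) now gives $\lambda_0m\le Ct+(C+\rho R)\gamma$. We conclude from (3.5) as before. ∎

If $k$ is positively homogeneous, then $G=0$, and the two bounds are $C\rho^{-1/2}$ and $C\rho^{-2/3}$ for every $\kappa$. If $G(\delta)\le C\delta^2$, the choices $\delta=\rho^{-1/3}$ and $\delta=\rho^{-1/2}$ give $C\rho^{-1/3}$ and $C\rho^{-1/2}$, respectively.

### 4.3. A modified scheme and the singular limit

The loss due to $G$ arises because (1.3) permits only one impulse at each Poisson time. It disappears if we penalize with the cost

$$\hat K(z)=\min_{n\ge1}nK(z/n).$$

**Corollary 4.3.** *Let $\kappa\in(0,1]$, and let $\hat u^\rho$ solve (1.3) with $\hat K$ in place of $K$. Then $\hat u^\rho\ge u$, and the following bounds hold uniformly in $\kappa$:*

1. *$\hat u_i^\rho-u_i\le C\omega(\rho^{-1/2})$ if $Z=\mathbb R^d$;*
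2. *$\hat u_i^\rho-u_i\le C\rho^{-1/2}$ under (H.3);*
3. *$\hat u_i^\rho-u_i\le C\rho^{-2/3}$ under (H.4).*

*Proof.* Iterating $u_i\le\mathcal Mu_i$ gives $u_i(x)\le u_i(x+z)+\hat K(z)$. So $u$ is a subsolution of the modified equation, and $u\le\hat u^\rho\le B$.

Condition (3.2) was used only to prove (3.6). For the modified equation, the impulse $z'=\bar z$ gives $P+\rho\gamma R\ge\rho a|\bar z|$ directly, because $\psi(z)\ge\hat K(z)+a|z|$ for $z\ne0$. The proofs of Theorems 4.1 and 4.2 therefore apply with $\delta=1$ and $g=0$. ∎

At $\kappa=0$, our estimates concern the usual equation of singular control. The proof of the next statement is in Appendix A.

**Proposition 4.4.** *Suppose that $Z=\mathbb R^d$ or that (H.3) holds. As $\kappa\downarrow0$, the solutions of (1.1) converge uniformly to a viscosity solution of*

$$\max\Big\{H_i(x,u,Du_i,D^2u_i),\ \max_{z\in Z,\,|z|=1}\big(-Du_i\cdot z-\|z\|\big)\Big\}=0,\qquad i\in\mathcal I.$$

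## 5. Optimality of the estimates

### 5.1. An extremal equation

In this subsection $M=1$, $Z=\mathbb R^d$, and

$$k(z)=\|z\|+\nu|z|^r,\qquad\nu\ge0,\ r>1,\tag{5.1}$$

where $\|\cdot\|$ is any norm. Then $G(\delta)=\nu\delta^r$. For $\varepsilon>0$ put

$$\omega_*(\varepsilon)=\varepsilon^2+\max\{\|z+h\|+\|z-h\|-2\|z\|:\ |z|=1,\ |h|\le\varepsilon\}.$$

For $|h|\le\varepsilon|z|$ and $\varepsilon\le1$, the second difference of $|z|^r$ lies between $0$ and $C\varepsilon^2|z|^r$. Hence $\omega\asymp\omega_*$ on $(0,1]$, and $\mathcal E_\omega\asymp\mathcal E_{\omega_*}$. We need the following elementary facts, proved in Appendix A.

**Lemma 5.1.** *The function $\omega_*$ is continuous and increasing. Moreover:*

1. *$\omega_*(s\varepsilon)\le s\,\omega_*(\varepsilon)$ for $0<s\le1$, and $\omega_*(s\varepsilon)\le Cs^2\omega_*(\varepsilon)$ for $s\ge1$.*
2. *For each $\varepsilon\in(0,1]$, there are orthogonal vectors $\zeta$ and $e$, with $|\zeta|=1$ and $|e|\le1$, such that*
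$$\varepsilon^2+\|\zeta+\varepsilon e\|+\|\zeta-\varepsilon e\|-2\|\zeta\|\ge C^{-1}\omega_*(\varepsilon).$$

**Theorem 5.2.** *Let $k$ be given by (5.1), and let $\lambda_0>0$. Put $\varsigma(x)=\min\{|x|,1\}$ and*

$$H(x,s,p,X)=\lambda_0s-\tfrac12\varsigma(x)^2\operatorname{tr}X-\ell_0\,\varsigma(x).\tag{5.2}$$

*If the constant $\ell_0$ is large enough, depending only on $d$, $k$ and $\lambda_0$, then*

$$|u^\rho-u|_0\asymp\mathcal E_\omega(\rho,\kappa)\qquad\text{for all }\rho\ge1\text{ and }\kappa\in[0,1].$$

The equation (5.2) does not depend on $\rho$ or $\kappa$. For large $\lambda_0$ it satisfies the hypotheses of the half-order estimate in [12].

*Proof.* The upper bound is Theorem 4.1. For the lower bound we let $\kappa>0$ and construct a subsolution of (1.3). It depends on a small constant $\varepsilon_0\in(0,1]$. The constants $C$ below depend neither on $\varepsilon_0$ nor on $\ell_0$.

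*Step 1: the scales.* Let $t=\min\{\mathcal E_{\omega_*}(\rho,\kappa),1\}$. This is comparable to $\mathcal E_{\omega_*}$, which is bounded.

If $\omega_*(\rho^{-1/2})\ge t/2$, take $\delta=1$. Otherwise, since $\omega_*(1)\ge1$, there is $\delta\in[1/\rho,1)$ with $\omega_*((\rho\delta)^{-1/2})=t/2$. By (1.4),

$$\nu\delta^r-\kappa\ge t\delta/2\qquad\text{if }\delta<1.\tag{5.3}$$

Put $\varepsilon=\varepsilon_0(\rho\delta)^{-1/2}$, and take $\zeta$ and $e$ from Lemma 5.1(2).

*Step 2: an upper bound for $u$.* If $\nu>0$, let

$$\mu=\min_{s>0}\frac{\kappa+\nu s^r}s\le1+\nu,\qquad f(x)=\mu|x|.$$

The minimum is attained at $s_\kappa=(\kappa/(\nu(r-1)))^{1/r}$. Put $n=\lceil1/s_\kappa\rceil$ and $x_0=ns_\kappa\zeta$.

If $\nu=0$, let $f=\kappa\chi$, where $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $0$ near the origin and to $1$ for $|x|\ge1$. Put $n=1$ and $x_0=\zeta$.

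In both cases $1\le|x_0|\le C$, and $nK(-x_0/n)=\|x_0\|+f(x_0)$. Also $f(x)-f(x+z)\le\kappa+\nu|z|^r$ for all $x$ and $z$.

Let $x_s$ maximize $u(x)-|x|^2/s$. As $s\downarrow0$, we have $|x_s|^2/s\to0$. The subsolution inequality gives $\lambda_0u(x_s)\le d|x_s|^2/s+\ell_0|x_s|$, so $u(0)\le0$. Applying $u\le\mathcal Mu$ a total of $n$ times, we obtain

$$u(x_0)\le\|x_0\|+f(x_0).\tag{5.4}$$

*Step 3: the candidate subsolution.* Let $\xi$ be a standard normal random variable. Define

$$W(x,\theta)=\mathbb E\|x+\theta\xi e\|+\varepsilon\theta,\qquad\theta(x)=\varepsilon\big(\zeta\cdot x-\tfrac12\big)^+,\qquad w(x)=W(x,\theta(x))+f(x).$$

The function $W$ is jointly convex and is nondecreasing in $\theta\ge0$. Hence $W(\cdot,\theta(\cdot))$ is convex. Moreover $\beta|x|\le w(x)\le C|x|$ and $[w]_1\le C$.

At points where $\theta(x)>0$, put

$$Q(x)=\frac{d^2}{ds^2}W(x+se,\theta(x))\Big|_{s=0}\ge0,\qquad\pi(x)=\varepsilon\,\partial_\theta W(x,\theta(x))\ge0.$$

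Put $Q=\pi=0$ elsewhere. The heat equation gives $\partial_\theta W=\theta Q+\varepsilon$ at these points, and $\theta(x)\le\varepsilon|x|$. Therefore

$$\pi(x)\le\varepsilon^2\big(|x|Q(x)+1\big).\tag{5.5}$$

By convexity and monotonicity in $\theta$, and by Lemma 5.1(1), we also have

$$\pi(x)\le\frac{W(x,2\varepsilon|x|)-W(x,0)}{|x|}\le\tfrac12\mathbb E\,\omega_*(2\varepsilon|\xi|)+2\varepsilon^2\le C\varepsilon_0\,\omega_*\big((\rho\delta)^{-1/2}\big).\tag{5.6}$$

We now estimate the penalty term. We have $W(x,\theta')-W(x+z,\theta')\le\|z\|$ for every $\theta'$, and $\theta(x)-\theta(x+z)\le\varepsilon\min\{|z|,|x|\}$. Convexity in $\theta$ then gives

$$w(x)-w(x+z)-K(z)\le\pi(x)\min\{|z|,|x|\}-\big[\kappa+\nu|z|^r-f(x)+f(x+z)\big].\tag{5.7}$$

The bracket is nonnegative.

Suppose that $\delta<1$. By (5.3), $\nu>0$ and $\mu\le2\nu\delta^{r-1}$. Let $N=3^{1/(r-1)}$. For $|z|\ge N\delta$, the bracket is at least $\nu\delta^{r-1}|z|\ge t|z|/2$. By (5.6), this is at least $\pi(x)|z|$ if $\varepsilon_0$ is small. So only impulses with $|z|\le N\delta$ matter. Both for $\delta<1$ and for $\delta=1$, we conclude that

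$$(w-\mathcal Mw)^+(x)\le\delta\,\pi(x)\max\{N,|x|\}.\tag{5.8}$$

*Step 4: truncation.* Fix a constant $R_1$ such that $w(x_0)\le R_1$ for all values of the parameters. Let $\Theta$ be a concave $C^2$ function that is bounded above, has $\Theta'>0$ and bounded $\Theta''$, and satisfies $\Theta(s)=s$ for $s\le R_1$. Fix $R_2$ with $\Theta(R_2)\le R_2/2$, and set $\tilde w=\Theta(w)$.

By concavity and $w\ge0$, for $x\ne0$ we have

$$\tilde w(x)-\tilde w(x+z)\le\frac{\Theta(w(x))}{w(x)}\big(w(x)-w(x+z)\big)^+.$$

Thus $(\tilde w-\mathcal M\tilde w)^+\le(w-\mathcal Mw)^+$. If $w(x)>R_2$, the right-hand side of the last display is at most $\frac12(K(z)+\pi(x)|z|)$, by (5.7). This is at most $K(z)$ for small $\varepsilon_0$, by (5.6).

The penalty term of $\tilde w$ therefore vanishes outside

$$U=\{x:\ \theta(x)>0,\ w(x)\le R_2\}.$$

On $U$ we have $\frac12\le|x|\le R_2/\beta$. Since $\rho\delta\varepsilon^2=\varepsilon_0^2$, the bounds (5.5) and (5.8) yield

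$$\rho(\tilde w-\mathcal M\tilde w)^+\le C\varepsilon_0^2(Q+1)\mathbf 1_U.$$

Now let $(p,X)\in J^{2,+}\tilde w(x)$. Then $X=\Theta'(w)X'+\Theta''(w)\,p'\otimes p'$ for some $(p',X')\in J^{2,+}w(x)$, and $|p'|\le C$. The functions $W(\cdot,\theta(\cdot))$ and $f+C|\cdot|^2$ are convex, and $\theta(\cdot)$ is constant in the direction $e$. Taking second differences gives $X'\ge-CI$ and $e^TX'e\ge Q-C$. Hence $\operatorname{tr}X\ge\Theta'(w)Q-C$. As $\tilde w\le C\varsigma$, we find

$$H(x,\tilde w,p,X)+\rho(\tilde w-\mathcal M\tilde w)^+\le(C-\ell_0)\varsigma+\Big(C\varepsilon_0^2(Q+1)-\tfrac18\Theta'(R_2)Q\Big)\mathbf 1_U.$$

Since $\varsigma\ge\frac12$ on $U$, this is nonpositive for small $\varepsilon_0$ and large $\ell_0$. Proposition 2.1 gives $u^\rho\ge\tilde w$.

*Step 5: conclusion.* We have $\tilde w(x_0)=w(x_0)$ and $\theta(x_0)\ge\varepsilon|x_0|/2$. By (5.4) and Lemma 5.1,

$$\begin{aligned}(u^\rho-u)(x_0)&\ge W(x_0,\theta(x_0))-\|x_0\|\\&\ge\tfrac12\,\mathbb P(|\xi|\ge2)\big(\|\zeta+\varepsilon e\|+\|\zeta-\varepsilon e\|-2\|\zeta\|\big)+\tfrac12\varepsilon^2\\&\ge C^{-1}\omega_*(\varepsilon)\ \ge\ C^{-1}\varepsilon_0^2\,t.\end{aligned}$$

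This completes the proof. ∎

For $\nu=0$, the error of (5.2) is thus comparable to $\omega_*(\rho^{-1/2})$ for every $\kappa$. In particular, for a norm cost the scheme is first-order accurate for all data satisfying (H.1) if and only if $\omega_*(\varepsilon)=O(\varepsilon^2)$.

**Corollary 5.3.** *Let $d\ge2$, $1\le q\le2$ and $k(z)=|z|_{\ell^q}+\nu|z|^r$. Then the common order in Theorems 4.1 and 5.2 is*

$$\mathcal E_\omega(\rho,\kappa)\asymp\begin{cases}\rho^{-q/2},&\nu=0,\\[2pt]\min\Big\{(\rho\kappa^{1/r})^{-q/2},\ \rho^{-\frac{q(r-1)}{q+2(r-1)}}\Big\},&\nu>0.\end{cases}$$

*Proof.* For $q>1$, the gradient of the norm is $(q-1)$-Hölder continuous near the unit sphere. For $q=1$, the norm is Lipschitz. So $\omega_*(\varepsilon)\le C\varepsilon^q$ on $(0,1]$. Taking $z$ and $h$ along two different coordinate axes gives the reverse bound. This settles the case $\nu=0$.

For $\nu>0$, define $\delta_\rho$ by $\delta_\rho^{r-1}=(\rho\delta_\rho)^{-q/2}$, and let $\delta_*=\max\{\kappa^{1/r},\delta_\rho\}\in[1/\rho,1]$. The claimed order is $(\rho\delta_*)^{-q/2}$. The upper bound follows by taking $\delta=\max\{(\kappa/(1+\nu))^{1/r},\delta_\rho\}$ in (1.4).

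For the lower bound, let $C_2=(2/\nu)^{1/r}$. If $\delta\le C_2\delta_*$, the first term in (1.4) is large enough. Otherwise the second term is at least $\nu\delta^{r-1}/2\ge C^{-1}\delta_\rho^{r-1}\ge C^{-1}(\rho\delta_*)^{-q/2}$. ∎

### 5.2. Smooth data

The first-order estimate of [12] also fails to be uniform in $\kappa$.

**Proposition 5.4.** *Let $d=M=1$, $Z=\mathbb R$, $k(z)=|z|+z^2$ and $H=s-\ell(x)$. Suppose that $\ell$ is smooth and bounded together with all its derivatives, that $\ell(x)=x^2$ on $[-10,10]$, and that $\ell\ge100$ elsewhere. Then (H.4) holds, and for all $\rho\ge1$ and $\kappa\in[0,1]$,*

$$|u^\rho-u|_0\asymp\min\{\kappa^{-1/2}\rho^{-1},\ \rho^{-1/2}\}.$$

*Proof.* Let $\kappa>0$. The solution is $u(x)=\min\{\ell(x),\min_z(\ell(x+z)+\hat K(z))\}$, so it inherits the Lipschitz and semiconcavity constants of $\ell$. The upper bound follows from Theorem 4.1 with $\delta=\max\{\sqrt\kappa,\rho^{-1/2}\}$.

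For the lower bound, put $t=\frac12\min\{\kappa^{-1/2}\rho^{-1},\rho^{-1/2}\}$ and $y=\frac12+\sqrt\kappa$. Then $K(z)=2y|z|+(|z|-\sqrt\kappa)^2$. Consider the nondecreasing function

$$w(x)=\min\Big\{50,\ \big[2yx-y^2+t(x-y-1)^+\big]^+\Big\}.$$

For $x\le y+1$ we have $w\le\ell$ and $w\le\mathcal Mw$. For $x>y+1$ we have $w\le\ell-1$ and

$$\rho(w-\mathcal Mw)^+\le\rho\max_{s\ge0}\big(ts-(s-\sqrt\kappa)^2\big)=\rho\big(t\sqrt\kappa+t^2/4\big)\le1.$$

Thus $w$ is a subsolution of (1.3), and $w\le u^\rho$.

Choose an integer $n$ with $2\le n\sqrt\kappa\le3$, and put $x_0=y+n\sqrt\kappa$. Then

$$u(x_0)\le\ell(y)+nK(-\sqrt\kappa)=2yx_0-y^2\le w(x_0)-t.\qquad∎$$

## 6. Conclusions

For translations with a convex cost satisfying (H.2), the penalty scheme converges uniformly in the fixed cost, provided that $Z=\mathbb R^d$ or (H.3) holds. For unconstrained impulses and the costs (5.1), formula (1.4) gives the exact worst-case order for Lipschitz data, jointly in $\rho$ and $\kappa$. The deterioration as $\kappa\to0$ is then due entirely to the splitting of impulses, and the modified cost $\hat K$ removes it.

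Two questions remain open here. We do not know whether the term $\rho^{-2/3}$ in (4.4) is necessary. We also have not proved that (1.4) is sharp for convex costs outside the family (5.1).

## Appendix A. Proofs of Proposition 4.4 and Lemma 5.1

*Proof of Proposition 4.4.* By (2.4) and Theorem 4.1 or 4.2,

$$0\le u_i^\kappa-u_i^0\le\rho\kappa/\lambda_0+C\mathcal E_1(\rho,0)\qquad\text{for every }\rho\ge1.$$

So the convergence is uniform, and $H_i\le0$ for $u^0$ by stability. Iterating $u_i^0(x)\le u_i^0(x+z/n)+k(z/n)$ and letting $n\to\infty$ gives

$$u_i^0(x)\le u_i^0(x+z)+\|z\|,\qquad z\in Z.\tag{A.1}$$

This proves the subsolution property.

Now let $\phi$ be smooth, and let $u_i^0-\phi$ have a strict local minimum at $x_0$. Suppose that

$$-D\phi(x_0)\cdot z<\|z\|\qquad\text{for all }z\in Z\setminus\{0\}.\tag{A.2}$$

Let $x_\kappa\to x_0$ minimize $u_i^\kappa-\phi$ on a fixed small ball. It suffices to show that $u_i^\kappa(x_\kappa)<\mathcal Mu_i^\kappa(x_\kappa)$ for small $\kappa$, since the inequality $H_i\ge0$ then passes to the limit.

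Otherwise, along a subsequence, $u_i^\kappa(x_\kappa)=u_i^\kappa(x_\kappa+z_\kappa)+\kappa+k(z_\kappa)$ with $0\ne z_\kappa\to z\in Z$. If $z=0$, minimality gives $\phi(x_\kappa)-\phi(x_\kappa+z_\kappa)>\|z_\kappa\|$, which contradicts (A.2). If $z\ne0$, then $u_i^0(x_0)\ge u_i^0(x_0+z)+\|z\|$. By (A.1), this implies $u_i^0(x_0+sz)\le u_i^0(x_0)-s\|z\|$ for $0\le s\le1$, which again contradicts (A.2). ∎

*Proof of Lemma 5.1.* Write $F=\|\cdot\|$. Monotonicity is clear, and continuity holds because $F$ is Lipschitz. The first inequality in (1) follows from the convexity of $s\mapsto\Delta_{sh}F(z)$.

Let $s\ge1$. If $s\varepsilon\ge\frac12$, then $\omega_*(s\varepsilon)\le C(s\varepsilon)^2\le Cs^2\omega_*(\varepsilon)$. Otherwise let $|z|=1$ and $|h|\le s\varepsilon$, and put $n=\lceil2s\rceil$. We have

$$\Delta_hF(z)=\sum_{|j|<n}(n-|j|)\,\Delta_{h/n}F(z+jh/n).$$

Here $|h/n|\le\varepsilon/2$ and $\frac12\le|z+jh/n|\le\frac32$. By homogeneity, each second difference on the right is at most $\frac32\omega_*(\varepsilon)$. The weights sum to $n^2\le9s^2$, which proves (1).

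For (2), let $\omega^\perp$ be the maximum of $\Delta_hF(z)$ over $|z|=1$, $|h|\le\varepsilon$ and $h\perp z$. Fix a unit vector $z$, and let $l$ be a linear function supporting $F$ at $z$. If $|h|\le\varepsilon/2$, we can write $z+h=s(z+h')$ with $\frac12\le s\le\frac32$, $h'\perp z$ and $|h'|\le\varepsilon$. By homogeneity and (2.1), $(F-l)(z+h)\le\frac32\omega^\perp$. Adding the same bound for $-h$ gives $\omega_*(\varepsilon/2)\le\varepsilon^2+3\omega^\perp$. Statement (2) now follows from (1). ∎

## References

[1] P. Azimzadeh, E. Bayraktar and G. Labahn, *Convergence of implicit schemes for Hamilton–Jacobi–Bellman quasi-variational inequalities*, SIAM J. Control Optim. 56 (2018).

[2] A. Bensoussan and J.-L. Lions, *Contrôle impulsionnel et inéquations quasi variationnelles*, Dunod, Paris, 1982.

[3] H. Cao, Y. Dong and Z. Yang, *A two-fold randomization framework for impulse control problems*, arXiv:2509.12018.

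[4] M. G. Crandall, H. Ishii and P.-L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc. 27 (1992).

[5] L. C. Evans, *A second order elliptic equation with gradient constraint*, Comm. Partial Differential Equations 4 (1979).

[6] R. Hynd and H. Mawi, *On Hamilton–Jacobi–Bellman equations with convex gradient constraints*, Interfaces Free Bound. 18 (2016).

[7] K. Ishii, *Viscosity solutions of nonlinear second order elliptic PDEs associated with impulse control problems*, Funkcial. Ekvac. 36 (1993).

[8] I. Kharroubi, J. Ma, H. Pham and J. Zhang, *Backward SDEs with constrained jumps and quasi-variational inequalities*, Ann. Probab. 38 (2010).

[9] J. Lindenstrauss, *On the modulus of smoothness and divergent series in Banach spaces*, Michigan Math. J. 10 (1963).

[10] J.-L. Menaldi and M. Robin, *On some cheap control problems for diffusion processes*, Trans. Amer. Math. Soc. 278 (1983).

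[11] C. Reisinger and Y. Zhang, *A penalty scheme for monotone systems with interconnected obstacles: convergence and error estimates*, SIAM J. Numer. Anal. 57 (2019); arXiv:1808.04747.

[12] C. Reisinger and Y. Zhang, *Error estimates of penalty schemes for quasi-variational inequalities arising from impulse control problems*, SIAM J. Control Optim. 58 (2020); arXiv:1901.07841.

[13] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[14] H. Wang, *Some control problems with random intervention times*, Adv. in Appl. Probab. 33 (2001).
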